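# THE DIMENSION OF SKETCH FEATURE VECTORS FOR TIME-CONSTRAINED SIMILARITY

Claude

*Autonomous unpublished manuscript*

## References Cited

1. M. Ahmed, K. Kutzkov, S. Nikitaki, US Patent 10,713,579, 2020.
2. N. Alon, B. Klartag, Optimal compression of approximate inner products and dimension reduction, FOCS 2017.
3. N. Alon, T. Lee, A. Shraibman, S. Vempala, The approximate rank of a matrix and its algorithmic applications, STOC 2013.
4. N. Alon, Y. Matias, M. Szegedy, The space complexity of approximating the frequency moments, JCSS, 1999.
5. B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer, Making the long code shorter, FOCS 2012.
6. K. Clarkson, D. Woodruff, Numerical linear algebra in the streaming model, STOC 2009.
7. M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang, Sampling methods for inner product sketching, arXiv:2309.16157.
8. V. Jain, The sharp dimension bound in the Johnson–Lindenstrauss lemma, arXiv:2608.13782.
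9. R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff, Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity, arXiv:2607.20393.
10. J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math., 1960.
11. J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sphères, Adv. Math., 1979.
12. K. G. Larsen, J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, FOCS 2017.
13. T. Lee, A. Shraibman, An approximation algorithm for approximation rank, CCC 2009.
14. M. Pătraşcu, M. Thorup, The power of simple tabulation hashing, JACM, 2012.
15. G. Pisier, The Volume of Convex Bodies and Banach Space Geometry, 1989.
16. M. Rudelson, R. Vershynin, Sampling from large matrices, JACM, 2007.
17. J. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math., 2012.

## ABSTRACT

Time-constrained cosine similarity counts an item only if one user rates it at most τ time units after another. We determine how many coordinates are needed to represent this similarity among m users by inner products, with additive error ε. For 2 ≤ τ ≤ m the answer is

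$$\varepsilon^{-2}\,\log m\,\log^2\tau .$$

This is tight up to a constant factor when $m^{-c}\le\varepsilon\le(\log m)^{-11}$, where c > 0 is absolute. It is tight up to a factor $(\log m)^{o(1)}$ when $m^{-c}\le\varepsilon\le(\log m)^{-\alpha}$, for any fixed α > 0. A one-pass linear sketch attains it. The lower bound holds for arbitrary nonlinear, data-dependent real vectors, even on binary data.

For a general constraint on at most $m^c$ values and sufficiently small $\varepsilon\ge m^{-c}$, a lower bound of the same form holds with log τ replaced by the approximate factorization norm of the constraint. The case of constant ε remains open.

## FIELD

This work concerns dimension reduction for weighted similarity measures that depend on timestamps or other meta-information.

## BACKGROUND

Recommender systems usually represent a user by a short vector and compare users by inner products. For cosine similarity, the AMS sketch [4] and the Johnson–Lindenstrauss lemma give vectors of dimension $O(\varepsilon^{-2}\log m)$.

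Ahmed, Kutzkov and Nikitaki [1] model influence by adding a time constraint to cosine similarity and Pearson correlation. They point out that AMS sketching does not account for such constraints, and turn to min-wise samples instead. Coordinated weighted sampling removes their restriction to small ratings. The threshold sampling of Daliri et al. [7] keeps $O(\varepsilon^{-2}\log m)$ entries per user, and its variance bound is unaffected when each term is multiplied by a number in [−1, 1]. This leaves open whether vectors can handle time as cheaply as samples do.

Without time, Larsen and Nelson [12] proved the Johnson–Lindenstrauss dimension optimal. See also Alon and Klartag [2], and Jain [8] for very small ε. With time but only one item, the similarity matrix contains the τ × τ triangular matrix of ones. Alon et al. [3] place its approximate rank between the orders $\log^2\tau$ and $\log^3\tau$. Jayaram et al. [9] study the analogous dimension question for maximum inner product similarity.

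The general upper bound [13, 3] is the *product* of the Johnson–Lindenstrauss dimension and a squared factorization norm. The lower bounds above give the two factors separately. Those of [12, 2] count the bits needed to describe a similarity matrix. Counting is unsuited to proving the product, because samples already describe the matrix more briefly.

## SUMMARY

We prove that the two costs multiply. Theorem 1 records the upper bound, which is a combination of standard tools.

Theorem 2 is a lower bound for every constraint on at most $m^c$ values, when $\varepsilon\ge m^{-c}$ is polynomially small in log m and in the approximate factorization norm. For time windows it matches Theorem 1 up to a constant.

Theorem 3 treats time windows for errors as large as $(\log m)^{-o(1)}$, losing a factor $(\log m)^{o(1)}$. Its main step is an explicit set of m users on which any low-dimensional sketch can be converted into a linear one.

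In these ranges, vectors need essentially $\log^2\tau$ times as many stored values as samples.

## DETAILED DESCRIPTION

Logarithms are to base 2, and m is sufficiently large.

A user u is a nonzero, finitely supported vector of ratings $u_i$. Each rated item i carries a value $t_u(i)\in\mathcal T$. A constraint is a function Ω on $\mathcal T\times\mathcal T$ with max |Ω| = 1.

**Cosine Similarity.** Following [1],

$$\cos_\Omega(u,v)=\frac{\sum_i u_iv_i\,\Omega(t_u(i),t_v(i))}{\|u\|\,\|v\|}.$$

The *time window* has integer timestamps and $\Omega(s,t)=1[0\le t-s\le\tau]$, for an integer τ.

**Pearson Correlation.** This is $\cos_\Omega$ applied after each user's mean rating has been subtracted from the items that user rated.

**Sketch Dimension.** An *ε-sketch of dimension r* for a set of users assigns vectors $\phi(u),\psi(u)\in\mathbb R^r$ such that

$$|\langle\phi(u),\psi(v)\rangle-\cos_\Omega(u,v)|\le\varepsilon\quad\text{for all }u,v.$$

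The vectors may depend on the whole set, and their norms and precision are unrestricted. Let $d_\Omega(m,\varepsilon)$ be the least r that suffices for every set of at most m users. For the time window, write $d_\tau(m,\varepsilon)$.

**Factorization Norm.** Let $\gamma_2(\Omega)$ be the infimum of $\sup_{s,t}\|x_s\|\|y_t\|$ over all representations $\Omega(s,t)=\langle x_s,y_t\rangle$. Let $\tilde\gamma_2(\Omega)$ be the infimum of $\gamma_2(\Omega')$ over all Ω′ with max |Ω − Ω′| ≤ 1/4. It is at least 3/4.

**Matrices and Kernels.** For matrices, ‖Y‖ is the spectral norm, $\|Y\|_F$ is the Frobenius norm, and $X\bullet Y=\operatorname{tr}(XY^\top)$.

A *kernel* is a function on a product of two probability spaces, viewed as an operator between their $L^2$ spaces. Finite sets carry the uniform measure. We write $\langle K,K'\rangle=\mathbb E[KK']$ and $\|K\|_2^2=\mathbb E K^2$. The operator and trace norms are $\|K\|_{op}$ and $\|K\|_{tr}$.

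The following standard facts are used.

- $|\langle K,K'\rangle|\le\|K\|_{tr}\|K'\|_{op}$, and $\|K\|_{tr}\le\min\{\gamma_2(K),\sqrt{\operatorname{rank}K}\,\|K\|_2\}$.
- *Schur's test.* If all row and column means of |K| are at most b, then $\|K\|_{op}\le b$.
- *Hilbert's inequality.* The matrix $\big(1/(t-s+\frac12)\big)_{0\le s,t<T}$ has spectral norm at most π.
- *Matrix Chernoff bound* [17]. Consider independent positive semidefinite matrices of size at most q and norm at most b. If their expected sum has norm at most μ, their sum has norm $O(\mu+b\log q)$ with probability at least $1-q^{-2}$.

We also put

$$\beta_T=\sum_{d=0}^{T-1}\frac{1-d/T}{d+\frac12}.\qquad\text{Then}\quad \beta_T\ge\max(2,\ln T),\qquad \sum_{|d|<T}\frac1{|d+\frac12|}\le 2(\beta_T+1)\le3\beta_T. \tag{1}$$

### AMS Sketching with Time Constraints

**Theorem 1.** *For 0 < ε < 1/2, $d_\Omega(m,\varepsilon)=O(\gamma_2(\Omega)^2\varepsilon^{-2}\log m)$. For τ ≥ 2, $d_\tau(m,\varepsilon)=O(\varepsilon^{-2}\log m\log^2\tau)$. The sketch can be computed in one pass.*

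Take a representation $\Omega(s,t)=\langle x_s,y_t\rangle$. The numerator of $\cos_\Omega(u,v)$ is the inner product of

$$\sum_iu_i\,e_i\otimes x_{t_u(i)}\qquad\text{and}\qquad\sum_iv_i\,e_i\otimes y_{t_v(i)}.$$

Apply a scaled sign matrix with $O(\delta^{-2}\log m)$ rows and O(log m)-wise independent entries. With high probability it preserves all these inner products to within δ times the product of the norms [6]. Choose δ of order $\varepsilon/\gamma_2(\Omega)$. Each arriving rating adds one term to the sketch, and ‖u‖ is maintained separately.

For the window, index the coordinates by dyadic intervals of length at most τ + 1. Let $y_t$ indicate those containing t. Let $x_s$ indicate the intervals in the dyadic decomposition of [s, s + τ]. Both vectors have O(log τ) ones, so $\gamma_2(\Omega)=O(\log\tau)$. ∎

### Lower Bound for General Constraints

The first lemma is John's theorem for blocks, proved by the argument of Kiefer and Wolfowitz [10].

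**Lemma 1.** *Let $\Phi_s,\Psi_t$ be finitely many N × r matrices with $\|\Phi_s\Psi_t^\top\|_F\le b$ for all s, t. Without changing these products, one can arrange that $\|\Phi_s\|_F\le\sqrt r$ and $\|\Psi_t\|_F\le b$.*

After decreasing r if necessary, the rows of the $\Phi_s$ span $\mathbb R^r$. Choose a probability vector λ maximizing $\det\sum_s\lambda_s\Phi_s^\top\Phi_s$. Change basis, dually on the two sides, so that this sum is I. Differentiating the log-determinant toward the point mass at s gives $\|\Phi_s\|_F^2\le r$. Moreover $\|\Psi_t\|_F^2=\sum_s\lambda_s\|\Phi_s\Psi_t^\top\|_F^2\le b^2$. ∎

**Lemma 2.** *Let K be a kernel on finite sets X × Y with |K| ≤ B. Let $x_1,\dots,x_n\in X$ be pairwise independent, with distributions whose average is uniform. Let $y_1,\dots,y_n\in Y$ be likewise, and independent of the first sequence. Then $K'(a,b)=K(x_a,y_b)$ satisfies*

$$\mathbb E\big(\|K'\|_{op}^2-\|K\|_{op}^2\big)_+\le 2B^2/\sqrt n .$$

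Each operator $K(x_a,\cdot)\otimes K(x_a,\cdot)$ has Hilbert–Schmidt norm at most $B^2$. Their average has expectation $K^*K$. By pairwise independence, its expected Hilbert–Schmidt distance from $K^*K$ is at most $B^2/\sqrt n$. This bounds the effect of sampling the rows. Condition on the rows and repeat for the columns. ∎

For a bounded kernel F on pairs of sign vectors, Cauchy–Schwarz bounds the correlation with $x^\top Yy$ by $\|Y\|_F$. The next lemma gains a factor $\sqrt k$ when F has low rank and Y has small spectral norm. This is the source of the factor log m.

**Lemma 3.** *Let k ≥ 1 and $R\ge\max(N,4^6)$. For some $n\le(2^kR)^{C_0}$, with $C_0$ absolute, there are $x_1,\dots,x_n,y_1,\dots,y_n\in\{\pm1\}^N$ with two properties.*

*(a) The matrices $\Sigma=\mathbb E_a x_ax_a^\top$ and $\Sigma'=\mathbb E_b y_by_b^\top$ are at least I/2.*

*(b) For every n × n kernel F with |F| ≤ 1 and rank at most R, and every N × N matrix Y,*

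$$\big|\mathbb E_{a,b}\,F(a,b)\,x_a^\top Yy_b\big|\le 9\max\big\{\|Y\|_F/\sqrt k,\ R^{1/6}\|Y\|\big\}.$$

By homogeneity, it suffices to consider Y with $\|Y\|_F^2\le k$ and $\|Y\|\le R^{-1/6}\le1/4$. Fix such a Y, with singular values $s_i$.

Let g, g′ be jointly Gaussian standard vectors with cross-covariance Y. Let $L_Y$ be their density relative to two independent standard vectors. In the singular bases, Mehler's formula gives

$$L_Y(g,g')=\sum_{\nu\in\mathbb N^N}\Big(\prod_i s_i^{\nu_i}\Big)H_\nu(g)H_\nu(g'),$$

where the $H_\nu$ are the orthonormal Hermite polynomials. A Gaussian integral gives

$$\mathbb E L_Y^4=\prod_i(1-s_i^2)^{-3/2}(1-9s_i^2)^{-1/2}\le e^{9k}.$$

Thus $(L_Y-L_{-Y})/2$ has mean absolute value at most 1 and fourth moment at most $e^{9k}$. It equals $g^\top Yg'$ plus a kernel of operator norm at most $\|Y\|^3\le R^{-1/2}$.

Take its conditional expectation, under the product measure, given x = sign g and y = sign g′. None of these three bounds increases, and the bilinear term becomes $\frac2\pi x^\top Yy$. Next replace by zero all values exceeding $B=e^{5k}R$ in absolute value. This changes the kernel by at most 1/R in $L^2$. The result is a kernel on the cube,

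$$K_Y=\tfrac2\pi\,x^\top Yy+J_Y,\qquad \mathbb E|K_Y|\le1,\quad \|J_Y\|_{op}\le2R^{-1/2},\quad |K_Y|,|J_Y|\le2B.$$

Choose all $x_a,y_b$ independently and uniformly. Changing one of them changes the sample mean of $|K_Y|$, and the squared operator norm of the sampled $J_Y$, by at most $4B^2/n$. Let n be a large constant power of B. By Lemma 2 and McDiarmid's inequality, these two quantities are at most 2 and 9/R, except with probability $\exp(-n/B^{O(1)})$.

The admissible matrices Y have a 1/N-net in Frobenius norm of size at most $(3N\sqrt k)^{N^2}$. A union bound therefore gives a sample that works for the whole net. By Hoeffding's inequality it can also be taken to satisfy (a).

For Y in the net, $\|F\|_{tr}\le\sqrt R$ gives

$$\tfrac2\pi\big|\mathbb E F\,x_a^\top Yy_b\big|\le|\langle F,K_Y\rangle|+|\langle F,J_Y\rangle|\le2+3.$$

Passing to a nearest net point changes $x^\top Yy$ by at most 1, and $5\pi/2+1<9$. ∎

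**Theorem 2.** *There is an absolute constant c > 0 with the following property. Let Ω be a constraint with $|\mathcal T|\le m^c$, and let $\gamma=\tilde\gamma_2(\Omega)$. If $m^{-c}\le\varepsilon\le c(\gamma\log m)^{-5}$, then*

$$d_\Omega(m,\varepsilon)\ge c\,\gamma^2\varepsilon^{-2}\log m .$$

*The bound is witnessed by users with ratings ±1.*

Set

$$k=\Big\lfloor\frac{\log m}{4C_0}\Big\rfloor,\qquad N=\Big\lfloor\frac{k}{(3600\varepsilon)^2}\Big\rfloor,\qquad R=3\gamma^2N,\qquad \kappa=\sqrt k\,R^{1/6}.$$

For small c, the upper bound on ε gives $N\ge10^7k^6\gamma^{10}$. Hence

$$10\kappa^2\gamma\le\sqrt N. \tag{2}$$

Take the vectors of Lemma 3. The row user (s, a) rates N items according to $x_a$, all with value s. The column user (t, b) rates them according to $y_b$, all with value t. For small c there are $2|\mathcal T|n\le m$ users. The similarity of (s, a) to (t, b) is $\Omega(s,t)\,x_a^\top y_b/N$.

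Suppose they have an ε-sketch of dimension $r<\gamma^2N/4$. Write $A_{st}(a,b)$ for its inner products, and define

$$M_{st}=N\,\mathbb E_{a,b}\,A_{st}(a,b)\,(\Sigma^{-1}x_a)(\Sigma'^{-1}y_b)^\top .$$

Then $M_{st}=\Phi_s\Psi_t^\top$ for some N × r matrices $\Phi_s,\Psi_t$. The exact similarities would give Ω(s, t)I in this formula, so write $M_{st}=\Omega(s,t)I+\Delta_{st}$.

For fixed s and t, the sketch error is at most ε and has rank at most r + N ≤ R. Apply Lemma 3 to $\Sigma^{-1}Y\Sigma'^{-1}$. For every Y,

$$|\Delta_{st}\bullet Y|\le\frac{36\varepsilon N}{\sqrt k}\max\{\|Y\|_F,\kappa\|Y\|\}\le\frac{\sqrt N}{100}\max\{\|Y\|_F,\kappa\|Y\|\}. \tag{3}$$

In particular $\|M_{st}\|_F\le2\kappa\sqrt N$. By Lemma 1 we may assume $\|\Phi_s\|_F\|\Psi_t\|_F\le2\kappa\sqrt{Nr}$.

Let $P_s$ and $Q_t$ be the orthogonal projections that remove the top ⌊N/10⌋ left singular directions of $\Phi_s$ and $\Psi_t$. Put $Y_{st}=P_sM_{st}Q_t$. Then

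$$\|Y_{st}\|\le\frac{10}{N}\cdot2\kappa\sqrt{Nr}\le10\kappa\gamma,$$

so $\kappa\|Y_{st}\|\le\sqrt N$ by (2). Now (3) gives

$$\|Y_{st}\|_F^2=M_{st}\bullet Y_{st}\le\sqrt N\|Y_{st}\|_F+\frac{\sqrt N}{100}\max\{\|Y_{st}\|_F,\sqrt N\}.$$

Therefore $\|Y_{st}\|_F\le2\sqrt N$.

Define $\Omega'(s,t)=\operatorname{tr}(Y_{st})/N$. The trace of $\Phi\Psi^\top$ is the Frobenius inner product of Φ and Ψ. Applying Lemma 1 to $P_s\Phi_s$ and $Q_t\Psi_t$ thus gives

$$\gamma_2(\Omega')\le 2\sqrt{r/N}<\gamma .$$

On the other hand,

$$\operatorname{tr}Y_{st}=\Omega(s,t)\operatorname{tr}(P_sQ_t)+\Delta_{st}\bullet(P_sQ_t).$$

Here $0.8N\le\operatorname{tr}(P_sQ_t)\le N$. By (2) and (3), the last term is at most N/100 in absolute value. So |Ω′ − Ω| ≤ 0.21, contradicting the definition of γ. ∎

### Lower Bound for Time Windows at Larger Errors

For larger ε, inequality (2) fails. The argument then no longer excludes errors concentrated on a few pairs (s, t). The remedy is to give each user many different timestamps.

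Independent timestamps would allow only about log m / log τ ratings per user, losing one of the two factors log τ. We generate them instead by simple tabulation hashing (see [14]). Replacing a product space by a small subset with a similar noise operator is in the spirit of the short code [5].

Write ℓ = log m and, for a sufficiently large absolute constant C,

$$\Gamma=\exp\big(C\sqrt{\log\ell\,\log\log\ell}\big)=(\log m)^{o(1)}.$$

**Theorem 3.** *If 2 ≤ τ ≤ m and $\ell^{-11}\le\varepsilon\le1/\Gamma$, then*

$$d_\tau(m,\varepsilon)\ge\varepsilon^{-2}\log m\,\log^2\tau\,/\,\Gamma .$$

*The bound is witnessed by an explicit set of users with ratings ±1.*

The proof occupies the rest of this section.

**The Users.** Set

$$w=\Big\lceil\sqrt{\log\ell/\log\log\ell}\Big\rceil,\qquad p=\lceil\ell^{200/w}\rceil,\qquad q=p^w,$$

$$k=\Big\lfloor\frac{\ell}{2\log 2q}\Big\rfloor,\qquad T=\min\{\tau,\lfloor m^{1/(2wp)}\rfloor\}.$$

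Then $\ell^{200}\le q\le\ell^{201}$. The items are the q strings $a=(a^1,\dots,a^w)\in[p]^w$. A table $\theta\in\mathbb Z_T^{w\times p}$ gives item a the timestamp

$$h_\theta(a)=\theta_{1,a^1}+\dots+\theta_{w,a^w}\bmod T .$$

We say that a *reads* these w entries. For a uniform table, the timestamps are uniform and pairwise independent.

A *description* u consists of a table θ and k slots $(a_j,\sigma_j)$, each holding an item and a sign. It is *proper* if the $a_j$ are distinct. A proper description specifies the user who gives item $a_j$ the rating $\sigma_j$ at time $h_\theta(a_j)$. There are at most $T^{wp}(2q)^k\le m$ such users.

Let $\mathcal Z=[p]^w\times\{0,\dots,T-1\}$ and $z_j=(a_j,h_\theta(a_j))$. A second description v has corresponding data $\theta',b_l,\sigma'_l,z'_l$. For a kernel K on $\mathcal Z\times\mathcal Z$, put

$$K[u,v]=\frac1k\sum_{j,l}\sigma_j\sigma'_l\,K(z_j,z'_l).$$

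Let $S((a,s),(b,t))=1[a=b]\,1[s\le t]$. Since T ≤ τ, we have $\cos_\Omega(u,v)=S[u,v]$ for proper u and v.

Fix an ε-sketch φ, ψ of dimension r ≥ 1. We may assume $r\le\ell^{25}$, since otherwise the theorem holds. By Lemma 1 with N = 1, we may also assume $\|\phi(u)\|\le\sqrt r$ and $\|\psi(v)\|\le2$. Set φ = ψ = 0 on improper descriptions.

A *coupling* is any joint distribution of (u, v) in which each description is uniform. Let

$$D=\lceil30\log\ell\rceil,\qquad \Lambda=(4D^2)^{w+1},\qquad \varepsilon'=3\Lambda^2\varepsilon .$$

The next lemma makes the sketch linear. It uses polynomial interpolation of noise operators, as in Pisier's bound on the K-convexity constant [15].

**Lemma 4.** *There is a kernel M on $\mathcal Z\times\mathcal Z$ of rank at most r such that Δ = M − S satisfies $\|\Delta\|_2\le3\sqrt r$ and*

$$\mathbb E\,|\Delta[u,v]|\le\varepsilon'\quad\text{under every coupling.}$$

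By Markov's polynomial inequality, differentiation has norm at most $4D^2$ on polynomials of degree at most D, in the supremum norm on [0, 1/2]. So for each j ≤ D, Hahn–Banach gives a signed measure $\nu_j$ on [0, 1/2], of total variation at most $(4D^2)^j$, with

$$\int\rho^d\,d\nu_j=1[d=j]\quad(d\le D),\qquad\Big|\int\rho^d\,d\nu_j\Big|\le(4D^2)^j2^{-D}\quad(d>D). \tag{4}$$

Let f be φ or ψ, and let $\|f\|_2$ be its $L^2$ norm over descriptions. The function f is symmetric in the slots. It is also *row-shift invariant*: it does not change when constants with sum zero are added to the w rows of the table.

*First step: the slots.* Let $V_\rho$ be the Markov operator that independently keeps each slot with probability ρ and otherwise resamples it. It multiplies the degree-d part of the Efron–Stein decomposition in the slots by $\rho^d$. Let O take the odd part of a function under negation of all signs.

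The degree-one part of Of has the form

$$f^{(1)}(u)=k^{-1/2}\sum_j\sigma_j\,g(\theta,a_j),$$

where g is row-shift invariant and $\mathbb E\|g\|^2=\|f^{(1)}\|_2^2\le\|f\|_2^2$. By (4), the operator $\mathcal Q_1=\int V_\rho O\,d\nu_1$ satisfies

$$\|\mathcal Q_1f-f^{(1)}\|_2\le4D^22^{-D}\|f\|_2 .$$

*Second step: the table.* Let $U_\rho$ independently keep each table entry with probability ρ and otherwise resample it. It also resamples the sign of every slot whose item reads an entry that was not kept. This preserves the uniform distribution.

A term $\sigma_jg(\theta,a_j)$ averages to zero unless all w entries read by $a_j$ are kept. Thus $U_\rho$ acts on $g(\cdot,a)$ as $\rho^w$ times the noise operator on the entries that a does not read. It multiplies the degree-d part in those entries by $\rho^{w+d}$.

The degree-zero part is the conditional expectation of $g(\cdot,a)$ given the w entries read by a. By row-shift invariance, it depends only on their sum. Call it $\hat f(a,h_\theta(a))$, and put

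$$\bar f(u)=k^{-1/2}\sum_j\sigma_j\hat f(z_j).$$

Then $\|\hat f\|_2=\|\bar f\|_2\le\|f\|_2$. With $\mathcal Q=\big(\int U_\rho\,d\nu_w\big)\mathcal Q_1$, equation (4) gives

$$\|\mathcal Qf-\bar f\|_2\le2\Lambda2^{-D}\|f\|_2. \tag{5}$$

*The error.* The operator $\mathcal Q$ is a signed mixture, of total weight at most Λ, of Markov operators that preserve the uniform distribution. It fixes every function of the form $\sum_j\sigma_jg(z_j)$. In particular it fixes S[u, v] in each argument.

We have

$$|\langle\phi(u),\psi(v)\rangle-S[u,v]|\le\varepsilon+k\,1[u\text{ improper}]+k\,1[v\text{ improper}],$$

and a description is improper with probability at most $k^2/q$. Apply $\mathcal Q$ in both arguments. Under every coupling,

$$\mathbb E\,|\langle\mathcal Q\phi(u),\mathcal Q\psi(v)\rangle-S[u,v]|\le\Lambda^2(\varepsilon+2k^3/q)\le2\Lambda^2\varepsilon .$$

By (5) and Cauchy–Schwarz, replacing $\mathcal Q\phi,\mathcal Q\psi$ by $\bar\phi,\bar\psi$ adds at most $8\Lambda^22^{-D}\sqrt r\le\Lambda^2\varepsilon$.

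Take $M(z,z')=\langle\hat\phi(z),\hat\psi(z')\rangle$. Then $M[u,v]=\langle\bar\phi(u),\bar\psi(v)\rangle$ and $\|M\|_2\le2\sqrt r$. ∎

Two kinds of couplings will be used.

**Lemma 5.** *(a) Let θ, θ′ have any joint distribution with uniform marginals. Let F be a q × q kernel, jointly distributed with them, for which all row and column means of |F| are at most 1. Then*

$$\big|\mathbb E\,\mathbb E_{a,b}\,F(a,b)\,\Delta\big((a,h_\theta(a)),(b,h_{\theta'}(b))\big)\big|\le\varepsilon'.$$

*(b) Let the two tables and all items $a_j,b_l$ be independent and uniform. Let Y be a k × k matrix depending on them, with ‖Y‖ ≤ 1. Then*

$$\Big|\mathbb E\sum_{j,l}Y_{jl}\,\Delta(z_j,z'_l)\Big|\le2k\varepsilon'.$$

For (a), increase |F| entrywise to a kernel $F^+$ whose row and column means all equal 1. Draw the k pairs $(a_j,b_j)$ independently with density $F^+$. Independently for each j, draw uniform signs $\sigma_j,\sigma'_j$ with correlation $F(a_j,b_j)/F^+(a_j,b_j)$. This is a coupling. The terms of Δ[u, v] with j ≠ l have mean zero, so Lemma 4 gives the claim.

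For (b), we use Krivine's device [11]. Let X be the entrywise sine of πY/4. The spectral norm is submultiplicative under entrywise products, so $\|X\|\le\sinh(\pi/4)<1$. Take standard Gaussian vectors with cross-covariance X, and let σ, σ′ be their signs. Both sign vectors are uniform, and

$$\mathbb E\,\sigma_j\sigma'_l=\tfrac2\pi\arcsin X_{jl}=Y_{jl}/2.$$

Apply Lemma 4. ∎

**Lemma 6.** *There is $\eta=O(\varepsilon'\log q)$ such that $|\langle\Delta,Z\rangle|\le\eta$ for every kernel Z on $\mathcal Z\times\mathcal Z$ with $\|Z\|_{op}\le1$, |Z| ≤ r, and all row and column means of $Z^2$ at most k.*

Split $Z=Z_1+Z_2$, where $Z_1$ contains the entries exceeding k in absolute value. The row and column means of $|Z_1|$ are at most 1. Schur's test then gives $\|Z_2\|_{op}\le2$.

Choose θ, θ′ independently and put

$$F_i(a,b)=Z_i\big((a,h_\theta(a)),(b,h_{\theta'}(b))\big).$$

For uniform a and b, the pair of arguments is uniform on $\mathcal Z^2$. We will replace such a random entry by zero on events of probability $O(k^2/\sqrt q)$. By Cauchy–Schwarz, this changes its correlation with Δ by

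$$O\big(r\,\|\Delta\|_2\,k\,q^{-1/4}\big)=O(\ell^{-11.5})=O(\varepsilon).$$

*Large entries.* Condition on θ. A row mean of $|F_1|$ has expectation at most 1. By pairwise independence, its variance is at most k/q. So it exceeds 2 with probability at most k/q, and the same holds for columns. Replace all such rows and columns by zero, and apply Lemma 5(a) to half of the remaining kernel. This gives $|\langle\Delta,Z_1\rangle|=O(\varepsilon')$.

*Small entries.* A row or column mean of $F_2^2$ has conditional expectation at most k and conditional variance at most $k^3/q$. It exceeds 2k with probability at most k/q. Replace such rows and columns by zero. By Lemma 2, $\|F_2\|_{op}>3$ with probability $O(k^2/\sqrt q)$. In that case replace the whole kernel by zero.

The resulting kernel F has |F| ≤ k and $\|F\|_{op}\le3$. All row and column means of $F^2$ are at most 2k.

We bound a random k × k submatrix of F by sampling one side at a time, as in [16]. Draw $a_1,\dots,a_k,b_1,\dots,b_k$ independently, and let $\xi_b=(F(a_j,b))_{j\le k}$. Except with probability O(1/q), the matrix Chernoff bound gives the following three estimates in turn.

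1. The operator $\sum_jF(a_j,\cdot)\otimes F(a_j,\cdot)$ has norm O(k log q), since its summands have norm at most 2k and its mean has norm at most 9k. Equivalently, $\|\mathbb E_b\,\xi_b\xi_b^\top\|=O(k\log q)$.
2. For every b, $\|\xi_b\|^2=O(k^2\log q)$, since its summands are at most $k^2$ and its mean is at most $2k^2$.
3. Given the first two estimates, $\|\sum_l\xi_{b_l}\xi_{b_l}^\top\|=O(k^2\log^2q)$.

So the matrix $(F(a_j,b_l))_{j,l}$ has norm O(k log q). Replace it by zero when this fails. Apply Lemma 5(b) and divide by $k^2$, to obtain $|\langle\Delta,Z_2\rangle|=O(\varepsilon'\log q)$. ∎

**Completion of Theorem 3.** The kernels Z in Lemma 6 form the intersection of four norm balls. By duality, $\Delta=\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where

$$\|\Delta_1\|_{tr}\le\eta,\qquad \mathbb E_z\|\Delta_2(z,\cdot)\|_2\le\frac\eta{\sqrt k},\qquad \mathbb E_{z'}\|\Delta_3(\cdot,z')\|_2\le\frac\eta{\sqrt k},\qquad \mathbb E|\Delta_4|\le\frac\eta r .$$

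Discard each row z for which $\|\Delta_2(z,\cdot)\|_2>50\eta/\sqrt k$ or the mean of $|\Delta_4(z,\cdot)|$ exceeds 50η/r. Discard columns likewise, using $\Delta_3$ and $\Delta_4$. At most 1/25 of the rows and 1/25 of the columns are discarded. Write $K^\circ$ for a kernel K with these rows and columns set to zero. Then

$$\|\Delta_1^\circ\|_{tr}\le\eta,\qquad\|\Delta_2^\circ+\Delta_3^\circ\|_2\le\frac{100\eta}{\sqrt k},\qquad\|\Delta_4^\circ\|_{op}\le\frac{50\eta}r,\qquad\|S^\circ\|_2\le q^{-1/2}.$$

The kernel $M^\circ$ has rank at most r. Its polar factor therefore has operator norm at most 1, $L^2$ norm at most $\sqrt r$, and trace norm at most r. Pairing this factor with $M^\circ=S^\circ+\sum_i\Delta_i^\circ$ gives

$$\|M^\circ\|_{tr}\le\sqrt{r/q}+51\eta+100\eta\sqrt{r/k}. \tag{6}$$

For a bound in the other direction, let

$$W\big((a,s),(b,t)\big)=\frac{qT\cdot1[a=b]}{t-s+\frac12}.$$

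Hilbert's inequality gives $\|W\|_{op}\le\pi$. By (1), $\langle S,W\rangle=\beta_T$, and the row and column means of |W| are at most $3\beta_T$. Hence $\langle S,W^\circ\rangle\ge\frac{19}{25}\beta_T$.

To bound $\langle\Delta,W^\circ\rangle$, choose an integer d with |d| < T, with probability $1/(\zeta|d+\frac12|)$. The normalizing constant satisfies $\zeta\le3\beta_T$. Let θ be uniform, and obtain θ′ by adding d to its first row. Then $h_{\theta'}=h_\theta+d \bmod T$.

Define a diagonal kernel F as follows. Put $F(a,a)=q\operatorname{sign}(d+\frac12)$ if $0\le h_\theta(a)+d<T$ and neither the row $(a,h_\theta(a))$ nor the column $(a,h_\theta(a)+d)$ was discarded. Put F = 0 elsewhere. The expectation in Lemma 5(a) is exactly $\langle\Delta,W^\circ\rangle/\zeta$. Therefore $|\langle\Delta,W^\circ\rangle|\le3\beta_T\varepsilon'$.

Each of Λ, wp and log q is at most $\exp(O(\sqrt{\log\ell\log\log\ell}))$. For C large, ε ≤ 1/Γ thus makes ε′ and η tend to zero. Consequently

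$$\pi\|M^\circ\|_{tr}\ge\langle M^\circ,W\rangle=\langle S,W^\circ\rangle+\langle\Delta,W^\circ\rangle\ge\beta_T/2 .$$

The first two terms on the right of (6) also tend to zero. So r is at least a constant times

$$\frac{k\beta_T^2}{\eta^2},\qquad\text{and hence at least a constant times}\qquad\frac{\ell\,\log^2T}{\varepsilon^2\Lambda^4\log^3q}.$$

Finally, τ ≤ m gives $\log T\ge\log\tau/(4wp)$. This proves Theorem 3. ∎

### Binary Data and Pearson Correlation

**Corollary 1.** *Let 2 ≤ τ ≤ m and $d^*=\varepsilon^{-2}\log m\log^2\tau$. For suitable absolute constants c and C:*

*(a) if $m^{-c}\le\varepsilon\le(\log m)^{-11}$, then $d_\tau(m,\varepsilon)=\Theta(d^*)$;*

*(b) if $m^{-c}\le\varepsilon\le1/\Gamma$, then $d^*/\Gamma\le d_\tau(m,\varepsilon)\le O(d^*)$.*

*Both statements also hold for cosine similarity on binary data, and for time-constrained Pearson correlation.*

The upper bound is Theorem 1. For (a), restrict the timestamps to $T=\min(\tau,\lfloor m^c\rfloor)$ consecutive values, so that $\Omega(s,t)=1[s\le t]$. The kernel $H(s,t)=T/(t-s+\frac12)$ satisfies

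$$\|H\|_{op}\le\pi,\qquad\langle\Omega,H\rangle=\beta_T,\qquad\mathbb E|H|\le2\beta_T.$$

Every Ω′ within 1/4 of Ω thus has $\gamma_2(\Omega')\ge\beta_T/(2\pi)$. Together with the dyadic representation in Theorem 1, this gives $\tilde\gamma_2(\Omega)=\Theta(\log T)=\Theta(\log\tau)$. Theorem 2 now applies, because $(\log m)^{-11}$ is eventually below its threshold. Part (b) follows from (a) and Theorem 3.

For binary data, replace each item i by two items (i, +) and (i, −). Given a user u with ratings ±1, let $u^+$ rate the items $(i,u_i)$ and let $u^-$ rate the items $(i,-u_i)$, at the original times. Then

$$\cos_\Omega(u,v)=\cos_\Omega(u^+,v^+)-\cos_\Omega(u^+,v^-).$$

An ε-sketch of the binary users thus gives a 2ε-sketch of the signed users in the same dimension. Doubling ε and halving m affects only the constants.

For Pearson correlation, give item (i, ±) the rating $2\pm u_i$. Every mean is 2, and the correlation equals $\cos_\Omega(u,v)$. Conversely, Theorem 1 applies to centered ratings. Their sketch is the sketch of the ratings minus the mean times the sketch of the all-ones ratings, so one pass still suffices. ∎

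Two limitations remain. Linearization multiplies the error by $O(\Lambda^2)$, so the proof does not reach constant ε. The hard users also rate many items, so the single-item question of [3] is not settled here.

## What is claimed is:

1. For 2 ≤ τ ≤ m and $m^{-c}\le\varepsilon\le(\log m)^{-11}$, the optimal dimension of feature vectors for time-constrained cosine similarity is $\Theta(\varepsilon^{-2}\log m\log^2\tau)$. A one-pass linear sketch attains it, and nonlinear or data-dependent vectors save at most a constant factor in the worst case.

2. The same expression is optimal within a factor $\Gamma=(\log m)^{o(1)}$ for 2 ≤ τ ≤ m and all $m^{-c}\le\varepsilon\le1/\Gamma$.

3. Claims 1 and 2 also hold for binary data and for Pearson correlation.

4. For every constraint Ω on at most $m^c$ values, and $m^{-c}\le\varepsilon\le c(\tilde\gamma_2(\Omega)\log m)^{-5}$, the optimal dimension lies between constant multiples of $\tilde\gamma_2(\Omega)^2\varepsilon^{-2}\log m$ and $\gamma_2(\Omega)^2\varepsilon^{-2}\log m$.
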